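\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The exact price of anarchy of congested transit networks with common lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Transit passengers shorten their wait by boarding the first vehicle from a set of lines. The inefficiency of this behaviour under congestion has so far been computed in two-node examples. In this work, we determine the worst-case price of anarchy (PoA) of general networks with at most $k$ lines per stop. The result is exact for every class of effective frequency functions, including those that depend on the on-board load, and it remains tight when the equilibrium is unique. For headways that grow as the $p$-th power of the load and $k\ge2$, the PoA is $k^p$ if each line has one boarding stop, and is asymptotic to $((p+1)km)^p$ if lines have a large number $m$ of them. Hence, unlike in road networks, it depends on the topology. We also show that selfish passengers can waste all but a fraction $1/k$ of the network capacity, which is the worst case for lines with one boarding stop. For these lines, a simple fare recovers the whole capacity, while the best local fare rule has a PoA of order $k^{p/(p+1)}$.
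\end{abstract}

\section{Introduction}

A public transport operator decides which lines to run and how often, but the passengers decide how to use them. When vehicles are crowded, each person who boards lengthens the wait of others, and individual decisions need not make good use of the service. Planners therefore need to know how much time and capacity can be lost in this way, and how much of it fares can recover.

The standard description of passenger behaviour is the \textit{common-lines} model of \cite{Chriqui}, in which a passenger accepts several lines and takes whichever comes first. It was extended to networks in \cite{Spiess}. Congestion was introduced through flow-dependent \textit{effective frequencies} in \cite{DeCea}, and the resulting equilibrium was formulated for general networks in \cite{CC} and characterised in \cite{CCF,Codina}. More recently, Orlando, Degano and Lotito \cite{ODL} characterised the social optimum for one origin and one destination joined by parallel lines. They computed the \textit{price of anarchy}, the ratio of the equilibrium cost to the optimal cost, in two examples with two lines, and proposed the study of general networks. We are not aware of any worst-case bound for this model.

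For road networks the question is well understood. The price of anarchy is $4/3$ for affine costs (\cite{RT}), and for any standard class of costs the worst case occurs on two parallel links (\cite{R03}). Extensions to non-separable costs require a monotone cost map (\cite{ChauSim,Perakis}). These results do not apply to common lines, where the cost of a strategy is not a sum of arc costs. The closest results concern roads shared by two types of vehicle whose effects on congestion differ by a factor $k$. There, \cite{LCP} proves a bound of order $k^p$ for costs of degree $p$, which is tight up to a constant, and \cite{LP} shows that marginal cost tolls can be inefficient. For schedule-based transit with hard capacities, even the best equilibrium can be arbitrarily inefficient (\cite{Harks}).

Our objective is to find the exact price of anarchy of general transit networks. The mechanism is simple to describe. A passenger who accepts $k$ equal lines waits $k$ times less than one who needs a particular line, yet takes up the same room in the vehicle. An asymmetry like the one assumed in \cite{LCP} is thus created by the passengers' own choices. Our main result, Theorem \ref{thm:main}, measures its effect for arbitrary effective frequencies: in the worst case, having $k$ lines per stop is exactly as harmful, per passenger, as having one line per stop and comparing the equilibrium with a planner who serves a fraction $1/k$ of the demand. For headways of degree four, three lines per stop already give a price of anarchy of $81$, against about $2.15$ on roads. The same mechanism has a second consequence. With strict capacities, an equilibrium can fail to exist when the demand is only $1/k$ of what the network can carry, and we prove that this threshold is exact for lines with one boarding stop.

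The rest of the paper has the following structure. Section \ref{sec:model} describes the model. Section \ref{sec:poa} contains the main theorem, and Section \ref{sec:explicit} evaluates it for the usual frequency functions. Section \ref{sec:capacity} deals with the loss of capacity and Section \ref{sec:fares} with fares. Two examples are given in Section \ref{sec:examples}, and some auxiliary computations are left to the appendices.

\section{The common-lines problem in general networks}\label{sec:model}

We use the model of \cite{CC,CCF}, with constant travel times as in \cite{ODL}. Let $(N,A)$ be a finite directed graph, let $A_i^+$ be the set of arcs leaving node $i$, and let $t_a\ge0$ be the travel time of arc $a$. There is a set $D\subseteq N$ of destinations and a demand $x_i^d\ge0$ from each node $i$ to each $d\in D$. We denote by $V(x)$ the set, assumed non-empty, of vectors $v=(v_a^d)\ge0$ such that $v^d$ is a flow carrying $x_i^d$ units from every node $i$ to $d$. The total flow on arc $a$ is $v_a=\sum_d v_a^d$.

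The \textit{lines} are disjoint directed paths that contain no origin or destination. Each node of a line is a boarding point or an alighting point. Apart from the arcs of the line, a boarding point is incident to a single arc, which enters it and is called a \textit{boarding arc}, and an alighting point is incident only to arcs that leave it. The tail of a boarding arc is a \textit{stop}. A line is \textit{direct} if it has only one boarding point. Throughout the work, $k$ denotes an upper bound on the number of boarding arcs that leave a stop.

It is convenient to work with the \textit{effective headway} $g_a$, the reciprocal of the effective frequency. Each line has a nominal frequency $\mu>0$ and a congestion function $G:\mathbb R_+^2\to(0,\infty]$, non-decreasing in both arguments. If $a$ is one of its boarding arcs and $v_a^{\mathrm{on}}$ is the flow that reaches the boarding point already on board, then
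\begin{equation}\label{eq:headway}
g_a(v)=\frac1\mu\,G\left(\frac{v_a}{\mu},\frac{v_a^{\mathrm{on}}}{\mu}\right).
\end{equation}
The arguments of $G$ are therefore numbers of passengers per vehicle. For a direct line we write $G(b)$ and $g_a(v_a)$, and we identify the line with its boarding arc. On all other arcs, including walking arcs, $g_a=0$. A flow is \textit{admissible} if all its headways are finite. Three standard choices, for vehicles of capacity $K$, are
\begin{align}
G(b,q)&=1+\left(\frac{b+q}{K}\right)^p, && p\ge1,\label{eq:power}\\
G(b,q)&=\left[1-\left(\frac{b}{K-q}\right)^\beta\right]^{-1}, && b+q<K,\quad\beta>0,\label{eq:ccf}\\
G(b)&=\frac1{1-\rho^K}, && \rho+\rho^2+\dots+\rho^K=b<K.\label{eq:bulk}
\end{align}
The first is a power law of the kind used in \cite{DeCea}. The second comes from \cite{CCF}, and the third is the bulk queue of \cite{CC}. The last two are infinite outside the stated ranges.

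The time needed to route a flow $u$, when the headways are those produced by an admissible flow $v$, is $C(u;v)=T(u)+W(u;v)$, where
\begin{equation}\label{eq:cost}
T(u)=\sum_{a\in A}t_au_a,\qquad W(u;v)=\sum_{d\in D}\sum_{i\in N}\max_{a\in A_i^+}u_a^d\,g_a(v),
\end{equation}
and an empty maximum is zero. Each maximum is the least total waiting time among all the strategy flows that induce the given line flows (\cite[Theorem 3.1]{ODL}). The minimum of $C(\cdot\,;v)$ over $V(x)$ is the total time of the optimal strategies (\cite{Spiess}), and it is shown in \cite{CCF} that $v$ is an equilibrium in the sense of \cite{CC} exactly when it attains this minimum. We take this property as the definition.

\begin{definition}
An admissible flow $v\in V(x)$ is a \emph{Wardrop equilibrium} if $C(v;v)\le C(u;v)$ for all $u\in V(x)$.
\end{definition}

\begin{definition}
The \emph{social cost} of an admissible flow is $SC(v)=T(v)+W(v)$, where $W(v)=W(v;v)$. The \emph{optimal social cost} $OSC(x)$ is the infimum of $SC$ over the admissible flows in $V(x)$. The \emph{price of anarchy} of a class of instances is the supremum of $SC(v)/OSC(x)$ over their equilibria of positive cost.
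\end{definition}

We will often use the following consequence of \eqref{eq:cost}. If a flow towards one destination can be divided freely among some lines of a stop, its waiting time is minimal if and only if it is divided in proportion to the frequencies $1/g_a$. The wait per passenger is then $(\sum_a1/g_a)^{-1}$.

\section{Characterisation of the price of anarchy}\label{sec:poa}

In this section, we reduce the worst case over all networks to a problem about isolated lines. We first compare the waiting time \eqref{eq:cost} with sums over boarding arcs.

\begin{lemma}\label{lem:linear}
Let $u$ and $v$ be admissible flows, possibly for different demands.
\begin{itemize}
\item[(a)] If a set $B$ of boarding arcs has at most $n$ arcs leaving each stop, then $\sum_{a\in B}v_ag_a(v)\le nW(v)$.
\item[(b)] There are numbers $\hat u_a\in[0,u_a]$, indexed by the boarding arcs and positive on at most $|D|$ arcs of each stop, such that
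$$W(u;v)=\sum_a\hat u_ag_a(v)\qquad\text{and}\qquad W(u)\ge\sum_a\hat u_ag_a(u).$$
\end{itemize}
\end{lemma}

\begin{proof}
For $a\in A_i^+$, the quantity $v_ag_a(v)=\sum_dv_a^dg_a(v)$ is at most the contribution of node $i$ to $W(v)$. This gives (a). For each stop $i$ and destination $d$, choose a boarding arc $a(i,d)$ that attains the corresponding maximum in $W(u;v)$. For $a\in A_i^+$, let $\hat u_a$ be the sum of $u_a^d$ over the destinations with $a(i,d)=a$. The equality in (b) holds by construction. The inequality follows on bounding each maximum in $W(u)$ from below by the term of $a(i,d)$.
\end{proof}

\begin{definition}
A \emph{state} of a line with $m$ boarding points consists of a congestion function $G$ and vectors $b,q\in\mathbb R_+^m$ such that $q_1=0$, $q_{j+1}\le q_j+b_j$ for $j<m$, and $h_j=G(b_j,q_j)$ is finite for all $j$. A \emph{test} is a state together with a vector $y\in\mathbb R_+^m$ such that every $G(y_j,0)$ is finite. The \emph{triple} of the test is
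\begin{equation}\label{eq:triple}
(E,X,O)=\Big(\sum_jb_jh_j,\ \sum_jy_jh_j,\ \sum_jy_jG(y_j,0)\Big).
\end{equation}
\end{definition}

An admissible flow puts each line in a state, given by the arguments of $G$ in \eqref{eq:headway}. The vector $y$ describes another use of the line, in which everybody alights before the next boarding point.

Fix any set $\mathcal P$ of states, not all with $b=0$. By choosing $\mathcal P$ we can prescribe the congestion functions, the number of boarding points per line or the maximum occupancy at equilibrium. Let $\mathcal K$ be the convex cone generated by the triples of the tests whose state is in $\mathcal P$, and define
\begin{equation}\label{eq:Psi}
\Psi(s)=\inf\{O+(s-X)_+:(1,X,O)\in\mathcal K\},\qquad s\ge0.
\end{equation}
Taking $y=0$ shows that $(1,0,0)\in\mathcal K$, so $0\le\Psi(s)\le s$. Note that $\Psi$ involves neither a network nor the number $k$. We can now state the main result, in which the planner serves an arbitrary multiple $\gamma$ of the demand.

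\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\gamma>0$.
\begin{itemize}
\item[(a)] If $v$ is an equilibrium for the demand $x$ and puts every line in a state of $\mathcal P$, then
\begin{equation}\label{eq:main}
OSC(\gamma x)\ge k\,\Psi(\gamma/k)\,SC(v).
\end{equation}
When all the lines are direct, $k$ can be replaced by $\min\{k,|D|\}$.
\item[(b)] For every $c>k\Psi(\gamma/k)$ there is an instance with $k$ lines per stop that has a unique equilibrium $v$, puts every line in a state of $\mathcal P$ at $v$, and satisfies $OSC(\gamma x)<c\,SC(v)$. Its network is acyclic and allows no transfers.
\end{itemize}
In particular, the price of anarchy of this class is exactly
$$PoA=\frac1{k\,\Psi(1/k)},$$
where $1/0=\infty$.
\end{theorem}

Part (a) combines Lemma \ref{lem:linear} with the variational argument used for road networks (\cite{CSS}). In part (b), the idea of turning extremal local configurations into a game follows \cite{R15}, and layered instances with geometrically scaled costs appear in \cite{Caragiannis}.

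\begin{proof}[Proof of (a)]
Assume that $SC(v)>0$ and let $u\in V(\gamma x)$ be admissible. For each line, form the test given by its state under $v$ and by $y_j=\hat u_a/\mu$, where $a$ is its $j$-th boarding arc and $\hat u$ comes from Lemma \ref{lem:linear}. Let $(E,X,O)\in\mathcal K$ be the sum of the triples. By that lemma and the monotonicity of $G$,
$$E\le k\,SC(v),\qquad X=W(u;v),\qquad O\le W(u).$$
Since $u/\gamma\in V(x)$, the equilibrium condition gives $\gamma SC(v)\le T(u)+X$. As $T(u)\ge0$, we obtain
$$SC(u)\ge O+T(u)\ge O+(\gamma SC(v)-X)_+.$$
Because $(1,0,0)\in\mathcal K$, we also have $(kSC(v),X,O)\in\mathcal K$. Dividing this triple by $kSC(v)$ and using \eqref{eq:Psi} yields \eqref{eq:main}. If the lines are direct, we can omit those with $\hat u_a=0$ without changing $X$ or $O$. At most $\min\{k,|D|\}$ lines remain at each stop, and the same argument applies with this number.
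\end{proof}

\begin{proof}[Proof of (b)]
Set $s=\gamma/k$. The expression $(O+(sE-X)_+)/E$ is continuous for $E>0$ and invariant under scaling. We can therefore approximate the coefficients of a point of $\mathcal K$ by rationals and clear denominators. This gives a finite list of tests, with repetitions, whose triples have a sum $(E,X,O)$ satisfying
\begin{equation}\label{eq:choice}
E>0,\qquad kO+k(sE-X)_+<cE.
\end{equation}
Let $J$ be the disjoint union of the index sets of these tests, so that $b_j,q_j,h_j,y_j$ are defined for all $j\in J$.

Each state can be decomposed into rides. That is, there are numbers $b_{jj'}\ge0$, for $j\le j'$ in the same test, with
$$\sum_{j'}b_{jj'}=b_j,\qquad\sum_{j<i\le j'}b_{jj'}=q_i.$$
To obtain them, let a fraction $q_{j+1}/(q_j+b_j)$ of the passengers on board after point $j$, if there are any, continue to point $j+1$, and let everybody alight after the last point.

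\medskip\noindent\textit{Step 1: the instance.} Fix $\varepsilon>0$ and a positive integer $M$, and let $\mu_n=(1+\varepsilon)^n$. The network has a \textit{block} for each $(l,n)\in\{1,\dots,M\}^2$, and we call $l$ its level. The block has a stop $(l,n,j)$ for each $j\in J$. For each test in the list, it has $k$ lines, numbered $1,\dots,k$, with the congestion function of the test and nominal frequency $\mu_n$. These lines serve the stops of the test in order, and each boarding point $j$ is followed by an alighting point, also labelled $j$. All travel times are zero, except on the walking arcs introduced below.

Put $\tau_{n,j}=h_j/(k\mu_n)$, which will be the equilibrium wait at stop $(l,n,j)$. For $j,i\in J$, let $\Delta_{ji}$ be the integer with $(1+\varepsilon)^{\Delta_{ji}}<kh_i/h_j\le(1+\varepsilon)^{\Delta_{ji}+1}$. Then
\begin{equation}\label{eq:shift}
\tau_{n,j}<\frac{h_i}{\mu_{n'}}\le(1+\varepsilon)\tau_{n,j}\qquad\text{for }n'=n+\Delta_{ji}.
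\end{equation}
Let $Z=\max\{X,sE\}$. A \textit{label} is either $0$ or a pair $(i,r)\in J\times\{1,\dots,k\}$. The labels receive the weights
$$\lambda_{(i,r)}=\frac{y_ih_i}{k(1+\varepsilon)Z},\qquad\lambda_0=1-\frac{X}{(1+\varepsilon)Z},$$
which are non-negative and add up to one.

For each block $(l,n)$, ride $(j,j')$ and label $\omega$, create a \textit{group} of $k\mu_nb_{jj'}\lambda_\omega$ passengers with its own origin and its own destination. The group has two options.
\begin{itemize}
\item \textit{Main route.} An arc joins the origin to the stop $(l,n,j)$. The alighting point $j'$ of each of the $k$ lines of that stop is joined to the destination.
\item \textit{Alternative.} Suppose that $\omega=(i,r)$ and that $(l+1,n')$, with $n'=n+\Delta_{ji}$, is a block. Then an arc joins the origin to the stop $(l+1,n',i)$, and the alighting point $i$ of line $r$ of that stop is joined to the destination. In every other case, the alternative is a walking arc from origin to destination with time $(1+\varepsilon)\tau_{n,j}$.
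\end{itemize}
Stops are entered only from origins, and no arc leaves a destination. Hence, the network is acyclic, there are no transfers, and the group has no other path. On the main route it can use $k$ lines, whereas on the alternative it can use at most one.

\medskip\noindent\textit{Step 2: the equilibrium.} Let $v$ be the flow in which every group takes its main route and is divided equally among the $k$ lines. Every line is then in the state of its test, and the main routes take the times $\tau_{n,j}$. By \eqref{eq:shift}, the alternatives are slower. So $v$ is an equilibrium, and
$$SC(v)=\sum_{l,n}\sum_{j\in J}k\mu_nb_j\tau_{n,j}=M^2E.$$

Now consider any equilibrium. We claim that the $k$ lines of each stop $(l,n,i)$ have the same headway, and that it is at most $h_i/\mu_n$. We use induction on the level and, within a level, on the order of the stops of each test. Passengers on an alternative alight immediately, so those already on board at this stop are on their main routes. By induction, they were divided equally. The on-board flow is therefore the same on the $k$ lines and at most $\mu_nq_i$.

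Suppose that line $r$ has a larger headway than line $r'$. Then it receives no more main-route passengers than $r'$. Moreover, the groups whose alternative is to board $r$ here can be paired with those whose alternative is to board $r'$, so that paired groups have the same size and the same main-route time. If the first group of a pair uses its alternative at all, the second uses only its alternative. Thus $r$ has no more boarding flow than $r'$, which contradicts the monotonicity of $G$. The headways are therefore equal.

If some group uses its alternative at this stop, the common headway is at most the main-route time of that group. By the claim for level $l-1$ and \eqref{eq:shift}, this is less than $h_i/\mu_n$. Otherwise, the boarding flow of each line is at most $\mu_nb_i$, and the headway is again at most $h_i/\mu_n$. This proves the claim.

It follows that the main routes take at most $\tau_{n,j}$, so nobody walks. In particular, all the groups of level $M$ take their main routes. If all the groups of level $l+1$ do so, the headway at every stop $(l+1,n',i)$ is at least $h_i/\mu_{n'}$, and by \eqref{eq:shift} all the groups of level $l$ take their main routes as well. Hence, the equilibrium is $v$.

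\medskip\noindent\textit{Step 3: the planner.} Let $u\in V(\gamma x)$ send every group along its alternative. No passenger reaches a boarding point on board. At the stop $(l+1,n',i)$, line $r$ is boarded by the groups with label $(i,r)$ whose main stop is $(l,n'-\Delta_{ji},j)$ for some $j\in J$. By \eqref{eq:shift}, $k\mu_{n'-\Delta_{ji}}\le(1+\varepsilon)\mu_{n'}h_j/h_i$. The boarding flow is therefore at most
$$\gamma\lambda_{(i,r)}\sum_{j\in J}k\mu_{n'-\Delta_{ji}}b_j\le\gamma\lambda_{(i,r)}\frac{(1+\varepsilon)\mu_{n'}E}{h_i}=\mu_{n'}y_i\frac{sE}{Z}\le\mu_{n'}y_i.$$
So $u$ is admissible, and its waiting time in each block is at most $kO$. The groups of a block with label $0$ have total walking time
$$\gamma(1+\varepsilon)\lambda_0E=\gamma\varepsilon E+k(sE-X)_+.$$
Other groups walk in at most $(2\Delta+1)M$ blocks, where $\Delta=\max_{j,i}|\Delta_{ji}|$, and in each of them they spend at most $\gamma(1+\varepsilon)E$. Consequently,
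$$\frac{OSC(\gamma x)}{SC(v)}\le\frac{kO+k(sE-X)_+}{E}+\gamma\varepsilon+\frac{(2\Delta+1)\gamma(1+\varepsilon)}{M}.$$
By \eqref{eq:choice}, this is less than $c$ if we take first $\varepsilon$ small and then $M$ large.
\end{proof}

For $k=1$, the theorem says that $\Psi(s)$ is the infimum of $OSC(sx)/SC(v)$ over networks without common lines. This justifies the interpretation given in the introduction. Part (b) also shows that selecting the best equilibrium does not improve the worst case.

\section{Explicit values of the price of anarchy}\label{sec:explicit}

We now compute $\Psi$ for the congestion functions of Section \ref{sec:model}. Any test gives an upper bound on $\Psi$, and lower bounds come from the next lemma.

\begin{lemma}\label{lem:dual}
Let $\alpha\in[0,1]$ and $\eta\in\mathbb R$. If $O\ge\alpha X-\eta E$ for every test whose state is in $\mathcal P$, then $\Psi(s)\ge\alpha s-\eta$.
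\end{lemma}

\begin{proof}
The hypothesis extends to $\mathcal K$ by linearity, and $(s-X)_+\ge\alpha(s-X)$.
\end{proof}

For the power law, the effect of the on-board load is captured by the constant
\begin{equation}\label{eq:kappa}
\kappa=\kappa_{p,m}=\sup_{z\in\mathbb R_+^m\setminus\{0\}}\frac{\sum_{j=1}^mz_j^{p+1}}{\sum_{j=1}^m(z_j-z_{j-1})_+\,z_j^p},\qquad z_0=0.
\end{equation}
In Appendix \ref{app:kappa} we show that $\kappa_{p,1}=1$, that $m\le\kappa_{p,m}\le(p+1)m$, and that $\kappa_{p,m}/m\to p+1$. We also write $\xi=p(p+1)^{-(p+1)/p}$.

\begin{theorem}\label{thm:power}
For lines with the congestion function \eqref{eq:power} and at most $m$ boarding points,
\begin{equation}\label{eq:Psipower}
\Psi(s)=\begin{cases}s^{p+1}/\kappa^p&\text{if }s\le\kappa(p+1)^{-1/p},\\ s-\xi\kappa&\text{otherwise.}\end{cases}
\end{equation}
The price of anarchy is $1/(1-\xi)$ if $k=m=1$, and it is $(k\kappa_{p,m})^p$ in all other cases.
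\end{theorem}

\begin{proof}
Dividing $b$, $q$ and $y$ by $K$ only rescales the triples, so we may assume that $K=1$. Let $\theta=\min\{s/\kappa,(p+1)^{-1/p}\}$ and $\alpha=(p+1)\theta^p\le1$. Given a test, put $z_j=b_j+q_j$. Since $q_j\le z_{j-1}$, we have $b_j\ge(z_j-z_{j-1})_+$, and so $\sum_jz_j^{p+1}\le\kappa E$. The tangent to $y\mapsto y^{p+1}$ at $\theta z_j$ gives
$$y_j+y_j^{p+1}\ge\alpha y_j(1+z_j^p)-p\theta^{p+1}z_j^{p+1}.$$
Summing over $j$ and applying Lemma \ref{lem:dual}, we get $\Psi(s)\ge\alpha s-p\kappa\theta^{p+1}$.

Conversely, any $z\in\mathbb R_+^m$ defines a test through $q_j=\min\{z_{j-1},z_j\}$, $b_j=(z_j-z_{j-1})_+$ and $y_j=\theta z_j$. Take $z$ nearly extremal in \eqref{eq:kappa} and multiply it by a large number. Then $X/E$ and $O/E$ are arbitrarily close to $\kappa\theta$ and $\kappa\theta^{p+1}$, so $\Psi(s)\le\kappa\theta^{p+1}+s-\kappa\theta$. The two bounds differ by $(s-\kappa\theta)(1-\alpha)=0$, which proves \eqref{eq:Psipower}.

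Finally, $1<(p+1)^{1/p}\le2$ and $k\kappa\ge km$. Thus $s=1/k$ falls in the first case of \eqref{eq:Psipower} unless $k=m=1$.
\end{proof}

The value $1/(1-\xi)$ is the road bound of \cite{R03}. By Theorem \ref{thm:main}(a), it also holds for any number of direct lines when there is a single destination. The next bound needs no assumption on the congestion functions. For $k=1$, it is the theorem of \cite{RT} on doubling the demand.

\begin{corollary}\label{cor:bicriteria}
If the lines are direct and $\bar k=\min\{k,|D|\}$, every equilibrium satisfies $(\gamma-\bar k)SC(v)\le OSC(\gamma x)$. In particular, $SC(v)\le OSC((k+1)x)$, and $k+1$ cannot be replaced by a smaller number.
\end{corollary}

\begin{proof}
Considering the cases $y\le b$ and $y>b$ shows that $yG(b)\le bG(b)+yG(y)$. Hence $\Psi(s)\ge s-1$ by Lemma \ref{lem:dual}, and we apply Theorem \ref{thm:main}(a). For $k\le\gamma<k+1$, formula \eqref{eq:Psipower} with $m=1$ gives $k\Psi(\gamma/k)=\gamma-k\xi$. This is less than $1$ for large $p$, since $\xi\to1$, and we apply Theorem \ref{thm:main}(b).
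\end{proof}

With strict capacities, the inefficiency depends on how full the vehicles are. The following result assumes that the elasticity $e(b)=bG'(b)/G(b)$ is non-decreasing. We verify this for \eqref{eq:ccf} and \eqref{eq:bulk} in Appendix \ref{app:G}.

\begin{theorem}\label{thm:load}
Let $G$ be finite and continuous on $[0,\sigma]$, and continuously differentiable with non-decreasing elasticity on $(0,\sigma]$. For direct lines with this congestion function, and equilibria with at most $\sigma$ passengers per vehicle,
\begin{equation}\label{eq:load}
PoA=\max_{0\le y\le\sigma/k}\frac{\sigma G(\sigma)}{kyG(y)+(\sigma-ky)G(\sigma)}.
\end{equation}
If, in addition, $G$ is convex and $k\ge2$, then $PoA=G(\sigma)/G(\sigma/k)$.
\end{theorem}

\begin{proof}
The function $\varphi(\theta)=\theta G(\theta\sigma)/G(\sigma)$ is convex on $[0,1]$, because its derivative $G(\theta\sigma)(1+e(\theta\sigma))/G(\sigma)$ is non-decreasing. Define
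$$\psi(s)=s+\min\{\varphi(\theta)-\theta:0\le\theta\le\min\{s,1\}\}.$$
The second term coincides with $\varphi(s)-s$ up to a minimiser of this function and is constant afterwards. So $\psi$ is convex, and $0\le\psi(s)\le s$ implies that its slopes lie in $[0,1]$. The tests with $b=\sigma$ and $y=\theta\sigma$ show that $\Psi\le\psi$.

For the converse, fix $s>0$ and let $\theta\mapsto\alpha\theta-\eta$ be a supporting line of $\psi$ at $s$. Consider a test with $0<b\le\sigma$, and put $\theta=y/b=X/E$. If $0<\theta\le1$, then $\log(G(b)/G(\theta b))=\int_\theta^1e(bw)\,dw/w$ is non-decreasing in $b$. Therefore, $O/E=\theta G(\theta b)/G(b)\ge\varphi(\theta)\ge\psi(\theta)$. If $\theta=0$ or $\theta>1$, then $O/E\ge\theta\ge\psi(\theta)$. In all cases $O\ge\alpha X-\eta E$. This also holds for $b=0$, where $E=0$ and $O\ge X$. Lemma \ref{lem:dual} gives $\Psi(s)\ge\psi(s)$, and \eqref{eq:load} follows from Theorem \ref{thm:main}.

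If $G$ is convex and $k\ge2$, then $G(y)+yG'(y)\le G(2y)\le G(\sigma)$ for $y\le\sigma/k$. The denominator in \eqref{eq:load} is then non-increasing, and the maximum is attained at $y=\sigma/k$.
\end{proof}

\section{Existence of equilibrium and loss of capacity}\label{sec:capacity}

In the two-node network, an equilibrium exists for every demand below the total saturation flow (\cite{CC}). Existence results for general networks are given in \cite{CC,Codina}, and strict capacities are commonly handled by adding uncapacitated walking paths. Here we ask which fraction of the capacity selfish passengers are sure to be able to use without such paths.

In this section the lines are direct. Each $g_a$ is finite and continuous on $[0,\bar v_a)$ and tends to infinity at a finite saturation flow $\bar v_a$. A demand $x$ is \textit{feasible} if $V(x)$ contains an admissible flow. If the network is acyclic, let $L\ge1$ be the largest number of boarding arcs on a path. Otherwise, let $L=\infty$.

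\begin{theorem}\label{thm:existence}
Let $\nu=\min\{k,|D|,L\}$. If $\nu x$ is feasible, then there is an equilibrium for the demand $x$.
\end{theorem}

\begin{proof}
For $\delta\in(0,1)$, replace each headway by $g_a^\delta(z)=g_a(\min\{z,(1-\delta)\bar v_a\})$, and denote the resulting costs by $C^\delta$ and $SC^\delta$. The flows in $V(x)$ with $u_a^d\le\sum_ix_i^d$ for all $a,d$ form a compact convex set. This set contains a minimiser of $C^\delta(\cdot\,;v)$ over $V(x)$, since removing cycles does not increase the cost. As $C^\delta$ is continuous, and convex in its first argument, Kakutani's theorem gives an equilibrium $v^\delta$ of the modified network.

If for some $\delta$ we have $v_a^\delta\le(1-\delta)\bar v_a$ on every line, then $v^\delta$ is an equilibrium of the original network. Suppose that this never happens. Then $H^\delta=\max_ag_a^\delta(v_a^\delta)$ and $SC^\delta(v^\delta)\ge\max_av_a^\delta g_a^\delta(v_a^\delta)$ both tend to infinity as $\delta\to0$.

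Assume first that $\nu=\min\{k,|D|\}$. Since the capacity constraints are strict, $\gamma x$ is feasible for some $\gamma>\nu$. Corollary \ref{cor:bicriteria} and $g_a^\delta\le g_a$ give $SC^\delta(v^\delta)\le OSC(\gamma x)/(\gamma-\nu)$, a contradiction.

Assume now that $\nu=L$. Pass to a sequence $\delta\to0$ along which all the ratios $g_a^\delta(v_a^\delta)/H^\delta$ converge, and let $S\ne\emptyset$ be the set of lines with a positive limit. Their headways diverge, so $\liminf v_a^\delta\ge\bar v_a$ for $a\in S$. Write $x=x'+x''$, where $x'$ consists of the origin--destination pairs joined by a path that avoids $S$. Let $|x''|$ be the total demand of the other pairs. Since $Lx$ is feasible,
\begin{equation}\label{eq:cut}
L|x''|<\sum_{a\in S}\bar v_a.
\end{equation}

Route $x'$ and $x''$ by dividing the flow, at each node and for each destination, in the same proportions as $v^\delta$. As the network is acyclic, this gives flows $v'$ and $v''$ with $v^\delta=v'+v''$. Since the proportions agree, $C^\delta(v^\delta;v^\delta)=C^\delta(v';v^\delta)+C^\delta(v'';v^\delta)$. Fix a flow $u'\in V(x')$ that avoids $S$. Comparing $v^\delta$ with $u'+v''$ and using the subadditivity of $C^\delta(\cdot\,;v^\delta)$, we obtain, for $a\in S$,
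$$v'_a\,g_a^\delta(v_a^\delta)\le C^\delta(v';v^\delta)\le C^\delta(u';v^\delta)=o(H^\delta).$$
Hence $v'_a\to0$. Each passenger boards at most $L$ times, so $\sum_{a\in S}v''_a\le L|x''|$. It follows that $\sum_{a\in S}\bar v_a\le L|x''|$, which contradicts \eqref{eq:cut}.
\end{proof}

Thus no capacity is lost when there is one destination, or when transfers are impossible. To show that the factor $\min\{k,L\}$ is exact, we define a network $R(k,L)$ of identical lines. It has two disjoint corridors. Each is a sequence of $L+1$ nodes, with $k$ direct lines from every node to the next. For each of the $2kL$ lines $a$, we add an origin $o_a$ and a destination $d_a$, joined in two ways.
\begin{itemize}
\item The \textit{short route} consists of an arc of time $t'$ from $o_a$ to the stop of $a$, the line $a$, and an arc from the alighting point of $a$ to $d_a$.
\item The \textit{long route} consists of an arc of time $t$ from $o_a$ to the first node of the corridor that does not contain $a$, any lines along that corridor, and an arc from its last node to $d_a$.
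\end{itemize}
All other travel times are zero. There are no further paths from $o_a$ to $d_a$.

\begin{theorem}\label{thm:collapse}
Let $1\le L\le k$. Consider $R(k,L)$ with $t=0$, $t'=1$, any headway function with saturation flow $\bar v$, and demand $z>0$ for each pair. The demand is feasible if and only if $z<\bar v$, but an equilibrium exists if and only if $z<\bar v/L$.

Moreover, let $z\ge\bar v/L$ and join every pair by a walking arc with a common time $\bar t$. Then, however large $\bar t$ is, in every equilibrium the flow of passengers who use the lines is less than $1/L$ of the capacity $2kL\bar v$.
\end{theorem}

\begin{proof}
Every passenger boards at least once, and the short routes put a flow $z$ on every line. This proves the statement on feasibility. Existence for $z<\bar v/L$ follows from Theorem \ref{thm:existence}.

Let $z\ge\bar v/L$ and let $v$ be an equilibrium, with or without the walking arcs. Denote by $F_1$ and $F_2$ the long-route flows in the two corridors. By admissibility, $F_1,F_2<k\bar v\le kLz$. Let $a$ be a line with the largest flow, say in corridor 1, and let $g^*$ be its headway. Every long route takes at most $Lg^*/k<g^*+1$, so no line with headway $g^*$ carries short-route passengers. Since $a$ has the lowest frequency at its stop, $v_a\le F_1/k$. Then every line carries at most $F_1/k$. The lines of corridor 1 must therefore carry exactly $F_1/k$, and no short route through this corridor is used.

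The $kLz$ passengers whose short routes lie in corridor 1 must then take corridor 2 or walk. Since $F_2<kLz$, some of them walk. Without walking arcs, this is a contradiction. With them, if $F_1=0$, no line is used. If $F_1>0$, the time along corridor 2 is at least $\bar t$, and $\bar t$ is at least the time $Lg^*/k$ along corridor 1. All the lines then have headway $g^*$, so no short route is used, and the flow using the lines is $F_1+F_2<2k\bar v$.
\end{proof}

With two lines per stop and a single transfer, half of the capacity can already be lost.

\begin{remark}
Theorem \ref{thm:existence} has no analogue for lines with several boarding points. Take one line with the function \eqref{eq:ccf}, $\mu=1$ and zero travel times, which serves $o_1$ and then $o_2$ on its way to $d$. Let the demands be $K$ at $o_1$ and $\varepsilon<K$ at $o_2$, and add a walking arc from $o_1$ to $d$ with time $G(K-\varepsilon,0)$. In an equilibrium, $K-\varepsilon$ passengers would board at $o_1$ and the headway at $o_2$ would be infinite. So there is none, although $\gamma x$ is feasible for all $\gamma<K/\varepsilon$.
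\end{remark}

\section{Congestion fares}\label{sec:fares}

On roads with convex total costs, a marginal cost toll on each link makes every equilibrium optimal (\cite{Beckmann}). We now study how much of this survives for direct lines. A fare $\pi_a(v_a)\ge0$, measured in time, is added to $t_a$ in the equilibrium condition, but it is not counted in the social cost. A fare rule is \textit{local} if the fare of a line is determined by $k$, its headway function and its flow.

If $v$ is an equilibrium with fares and $u\in V(x)$ is admissible, Lemma \ref{lem:linear}(b) gives
\begin{equation}\label{eq:fareVI}
SC(v)\le T(u)+\sum_a\big[\hat u_ag_a(v_a)+\pi_a(v_a)(u_a-v_a)\big].
\end{equation}

\begin{proposition}\label{prop:fare}
Assume that each function $c_a(z)=zg_a(z)$ is convex and continuously differentiable where it is finite, and charge $\pi_a(z)=c_a'(z)-g_a(z)$. Then the price of anarchy is at most $k$. Under the assumptions of Section \ref{sec:capacity}, an equilibrium exists for every feasible demand.
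\end{proposition}

\begin{proof}
Since $\hat u_a\le u_a$, the bracket in \eqref{eq:fareVI} is at most $c_a(v_a)+c_a'(v_a)(u_a-v_a)\le c_a(u_a)$. By Lemma \ref{lem:linear}(a), $SC(v)\le T(u)+kW(u)\le kSC(u)$.

For existence, replace $c_a$ by its tangent beyond $(1-\delta)\bar v_a$, and call the result $c_a^\delta$. The corresponding headways $c_a^\delta(z)/z$ are finite, continuous, non-decreasing and at most $g_a$, and the corresponding fares are continuous. As in Theorem \ref{thm:existence}, the modified network has an equilibrium $v$. The first part gives $c_a^\delta(v_a)\le k\,OSC(x)$ for every line. For small $\delta$, this forces $v_a<(1-\delta)\bar v_a$, so $v$ is an equilibrium of the original network.
\end{proof}

For the power law, a smaller fare gives a better guarantee, and it is optimal up to a factor that does not depend on $k$.

\begin{theorem}\label{thm:fares}
Consider direct lines with the congestion function \eqref{eq:power}.
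\begin{itemize}
\item[(a)] With the fare $\pi_a(z)=k^{-1/(p+1)}zg_a'(z)$, the price of anarchy is at most $k^{p/(p+1)}$.
\item[(b)] With any local fare rule, it is at least $(\zeta-o(1))k^{p/(p+1)}$ as $k\to\infty$, where $\zeta=p^p/(p+1)^{p+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r=k^{1/(p+1)}$, $\lambda_1=r^p/(p+1)$ and $\lambda_2=p/((p+1)r)$. Then $\lambda_1+k\lambda_2=r^p$, and $\lambda_1+\lambda_2\ge1$ by the inequality of arithmetic and geometric means. Young's inequality gives
$$\hat u_av_a^p\le\lambda_1\hat u_a^{p+1}+\lambda_2v_a^{p+1},\qquad\frac pr\,u_av_a^p\le\lambda_2u_a^{p+1}+p\lambda_2v_a^{p+1}.$$
Adding them and using $(p+1)\lambda_2=p/r$, we get
$$\hat u_av_a^p+\frac pr\,v_a^p(u_a-v_a)\le\lambda_1\hat u_a^{p+1}+\lambda_2u_a^{p+1}.$$
We also have $\hat u_a\le\lambda_1\hat u_a+\lambda_2u_a$. Since $g_a(z)$ is a positive combination of $1$ and $z^p$, the bracket in \eqref{eq:fareVI} is at most $\lambda_1\hat u_ag_a(u_a)+\lambda_2u_ag_a(u_a)$. Lemma \ref{lem:linear} then yields $SC(v)\le T(u)+r^pW(u)$, which proves (a).

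For (b), we use identical lines with headway $g(z)=1+(z/K)^p$ and fare $\pi(z)$. For large $k$, set
$$L=\left\lfloor\frac p{p+1}\left(\frac1r+\frac1k\right)^{-1}\right\rfloor\sim\frac{pr}{p+1},\qquad z=KkL,$$
so that $g(z)/g(z/L)\ge(1-1/k)L^p$.

Suppose that $\pi(z)\ge g(z)/r$. Join two nodes by $k$ lines with zero travel time and by a walking arc with time $g(z)/k+\pi(z)$, and let the demand be $kz(1+1/p)$. It is an equilibrium for each line to carry $z$ while the remaining $kz/p$ passengers walk. Its social cost is at least $kz\pi(z)/p$. Dividing all the passengers equally among the lines costs at most $(1+1/p)^{p+1}zg(z)$. The ratio is at least $\zeta k/r=\zeta r^p$.

Suppose instead that $\pi(z)<g(z)/r$. Take $R(k,L)$ with $t=g(z)/(p+1)$, $t'=0$ and demand $z/L$ for each pair. If all the passengers take their long routes and are divided equally, every line carries $z$. This is an equilibrium, since a short route costs at least $g(z)$ and a long route costs
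$$t+L\left(\frac{g(z)}k+\pi(z)\right)\le g(z).$$
Each passenger spends a time of at least $t$, against $g(z/L)$ if all take their short routes. The ratio is at least $(1-1/k)L^p/(p+1)\sim\zeta r^p$.
\end{proof}

\begin{remark}
In the last equilibrium, the marginal delay that one more long-route boarding imposes on the other passengers is $zg'(z)/k\le pg(z)/k$. If the fare equals this amount, the same argument works with $L=\lfloor pk/(p+1)^2\rfloor$. Charging passengers their current marginal externality therefore leaves a price of anarchy of order $k^p$, the same order as with no fares.
\end{remark}

\section{Examples}\label{sec:examples}

We illustrate the results with a small network that reaches the bounds for direct lines, and with the two frequency functions used in \cite{ODL}.

\subsection{Example with a single stop}

Let $k$ identical direct lines run from a stop $o$ to destinations $d_1,\dots,d_k$, one line to each, and add a return arc from every $d_j$ to $o$. All travel times are zero, $\mu=1$, and the demand from $o$ to each destination is $z$. If the passengers wait for their own line, each spends a time $G(z)$.

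Suppose instead that they board the first vehicle and return to $o$ whenever it was the wrong one. Then $v_a^d=z$ for every line $a$ and destination $d$, so every headway is $G(kz)$ and each destination contributes $zG(kz)$ to the social cost. This is an equilibrium, because any flow to $d_j$ must put at least $z$ units on line $j$. The ratio of the two costs is $G(kz)/G(z)$. It tends to $k^p$ as $z\to\infty$ for the power law, and for $z=\sigma/k$ it is the last value in Theorem \ref{thm:load}. For $k\ge2$, these bounds are therefore tight with only $k$ destinations.

\subsection{Example with strict capacities}

We take $K=20$ and $\beta=0.2$, as in \cite{ODL}, and consider equilibria in which no line exceeds $90\%$ occupancy, that is, $\sigma=18$. Table \ref{tab:poa} shows the values of \eqref{eq:load}. The column $k=1$ is also the worst case for a single destination and any number of lines. It is attained on two nodes, by a line with zero travel time, a walking arc with time $G(\sigma)/\mu$, and demand $\mu\sigma$. The other columns show that two-node networks considerably understate the possible inefficiency.

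\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Congestion function & $k=1$ & $k=2$ & $k=4$\\
\hline
Bulk queue \eqref{eq:bulk} & $2.00$ & $4.49$ & $5.31$\\
Function \eqref{eq:ccf} & $2.19$ & $7.08$ & $12.37$\\
\hline
\end{tabular}
\caption{Price of anarchy, rounded to two decimals, of networks of direct lines with equilibrium occupancy at most $90\%$.}
\label{tab:poa}
\end{table}

\section{Conclusions}

We have determined the worst-case price of anarchy of congested transit networks for every class of effective frequencies. It is given by one function $\Psi$, which describes isolated lines, evaluated at the reciprocal of the number of lines per stop. For direct lines and one destination, the road network bounds remain valid. In general they fail, and both overlapping lines and long lines increase the inefficiency. For direct lines, we have also found the exact fraction of the capacity that selfish passengers are sure to be able to use, and a fare that recovers the rest.

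Some questions remain open. We have assumed constant travel times, so in-vehicle discomfort is not covered. The two bounds of Theorem \ref{thm:fares} differ by a factor that depends on $p$, and the lower bound does not apply to fares computed from the whole network and its demand. Finally, our results describe the worst case, and it would be useful to measure how close real networks come to it.

\appendix

\section{Properties of $\kappa_{p,m}$}\label{app:kappa}

\begin{proposition}
The constant \eqref{eq:kappa} satisfies $\kappa_{p,1}=1$ and $m\le\kappa_{p,m}\le(p+1)m$. Furthermore, $\kappa_{p,m}/m\to p+1$ as $m\to\infty$.
\end{proposition}

\begin{proof}
For $m=1$ the quotient is always $1$, and $z=(1,\dots,1)$ gives the lower bound. For the upper bound, normalise $\max_jz_j=1$. The numerator is at most $m$, and
$$\sum_j(z_j-z_{j-1})_+z_j^p\ge\frac1{p+1}\sum_j\big(z_j^{p+1}-z_{j-1}^{p+1}\big)_+\ge\frac1{p+1}.$$
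For the limit, take $n=\lceil\sqrt m\rceil$ and $z_j=\min\{1,j/n\}$. The numerator is at least $m-n$, and the denominator is $\frac1n\sum_{j=1}^n(j/n)^p\le\frac1{p+1}+\frac1n$.
\end{proof}

\section{Properties of $G$}\label{app:G}

\begin{proposition}
The function \eqref{eq:ccf} with $q=0$ and the function \eqref{eq:bulk} have increasing elasticity on $(0,K)$.
\end{proposition}

\begin{proof}
For \eqref{eq:ccf}, $e(b)=\beta w/(1-w)$ with $w=(b/K)^\beta$, which is increasing. For \eqref{eq:bulk}, $\rho$ increases with $b=\rho(1-\rho^K)/(1-\rho)$, and
$$\frac{d\log G}{d\log\rho}=\frac{K\rho^K}{1-\rho^K},\qquad\frac{d\log b}{d\log\rho}=\frac1b\sum_{j=1}^Kj\rho^j.$$
Dividing these expressions gives
$$e(b)=\frac{K\rho}{1-\rho}\Big(\sum_{j=1}^Kj\rho^{j-K}\Big)^{-1}.$$
The first factor is increasing in $\rho$ and the second is non-decreasing.
\end{proof}

\end{document}
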